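\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\Dense}{\mathcal{NN}_{\mathrm{dense}}}
\newcommand{\Row}{\mathcal{NN}_{\mathrm{row}}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Dense Neural Networks Have a Sharp Threshold\\ for Universal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rauchwerger, Jegelka and Levie proved that strongly dense ReLU networks with a fixed weight bound $B$ and a fixed depth $L$ are not universal when the input dimension is very large. We determine exactly when strongly dense networks are universal. Let the width be arbitrary, and let $(B,L)$ range over any set. In all input and output dimensions, the resulting networks uniformly approximate every bounded $1$-Lipschitz map if and only if $B-L\sqrt{\min(\din,\dout)}$ is unbounded above on that set. Necessity rests on a bound, independent of depth and width, on the number of points with large Jacobian determinant that a ReLU network can send to one output. Sufficiency follows from an explicit construction. The threshold separates dense networks from networks that satisfy the same row-sum bounds but may be sparse.
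\end{abstract}

\section{Introduction}

ReLU networks with unrestricted weights approximate every continuous function on a cube \citep{leshno}. To study what is lost under dense connectivity, \citet{rjl} introduced \emph{strongly dense} networks, in which each neuron averages the preceding layer with uniformly bounded coefficients. Their main theorem says that networks with weight bound $B\ge L+2$ and depth $L$, of any width, fail to approximate some $1$-Lipschitz function once the input dimension exceeds a quantity of order $(L+2)^2\dout^2(2B)^{2L}$. They propose sparsity as the missing ingredient.

The required dimension grows with the depth, so this theorem does not decide whether deeper networks recover universality. Nor does it distinguish dense from sparse layers: at fixed depth, a bound on the absolute row sums of the weight matrices already prevents universality. We therefore ask: \textbf{For which weight bounds, depths and dimensions are dense networks universal?}

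Two lines of earlier work give partial information. Put $C=B/(L+2)$; this number bounds the row sums of a strongly dense network. By \citet{huster} and \citet[Section~3.2]{neumayer}, ReLU networks with row sums at most one have bounded second-order variation along lines and are not universal. After rescaling, this excludes universality in every dimension as long as $C^L$ stays bounded, and in particular for each fixed $(B,L)$. See \citet{nakhleh} for a recent function-space version, and \citet{jiao} for approximation rates under such norm constraints. These obstructions disappear when $C>1$ is fixed and $L\to\infty$.

The second line concerns Frobenius norms. \citet{jacot1} showed that the squared parameter norm per layer needed to represent a map at large depth lies between its Jacobian rank and its bottleneck rank. \citet{ongie} extended the lower bound to Lipschitz maps. \citet{jacot2} bounded the Jacobian determinant by the parameter norm, and showed that most layers are nearly of low rank when this bound is nearly attained. We use both ideas, as well as Jacot's arrangement of an encoder, many simple middle layers and a decoder. The determinant bound does not settle our question. For example, if $\din=\dout=k$ and $C\ge\sqrt k$, every $1$-Lipschitz map satisfies it. Also, identity middle layers on $k$ neurons are strongly dense only when $C\ge k$.

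\textbf{Contributions.} Write $k=\min(\din,\dout)$.
\begin{enumerate}
\item We characterize universality for every set of pairs $(B,L)$ and all dimensions: it holds if and only if $\sup(B-L\sqrt k)=\infty$ (Theorem~\ref{thm:main}). This contains the main theorem of \citet{rjl}. For fixed $C$ and unrestricted depth and width, the condition is $C>\sqrt k$.
\item We prove a multiplicity bound for general ReLU networks that is independent of depth, width and biases (Theorem~\ref{thm:mult}). This is the main new tool. It handles the critical value $C=\sqrt k$ and the entire window $B=L\sqrt k+O(1)$.
\item We isolate the effect of density. If only row sums are bounded, then $\sup(B-L)=\infty$ suffices in all dimensions. The same condition characterizes $L^p$ universality of dense networks for $p<\infty$ (Corollary~\ref{cor:sep}).
\end{enumerate}

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\mu$ for Lebesgue measure, and $\sigma$ for the coordinatewise ReLU.

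\paragraph{Neural Networks.}
A network of depth $L\ge2$ has matrices $A_\ell\in\R^{d_\ell\times d_{\ell-1}}$ and biases $b_\ell\in\R^{d_\ell}$, where $d_0=\din$ and $d_L=\dout$. It computes $x\mapsto z_L(x)$ through
\[
h_0(x)=x,\qquad z_\ell(x)=A_\ell h_{\ell-1}(x)+b_\ell,\qquad h_\ell(x)=\sigma(z_\ell(x)).
\]
Let $D_\ell(x)$ be the coordinate projection onto the \emph{active} neurons, those where $z_\ell(x)$ is positive. Define
\[
J(x)=A_LD_{L-1}(x)A_{L-1}\cdots D_1(x)A_1 .
\]
On each of the finitely many convex sets where $(D_1,\dots,D_{L-1})$ is constant, the network is affine with linear part $J$.

\paragraph{Strongly Dense Networks.}
Let $B>0$ and $C=B/(L+2)$. The class $\Dense(B,L)$ consists of the depth-$L$ networks with
\begin{equation}\label{eq:dense}
|(A_\ell)_{ij}|\le C/d_{\ell-1},\qquad |(b_\ell)_i|\le C,
\end{equation}
whose hidden layers have a common width divisible by $\din$ and $\dout$. This is the class $\Dense(B,L,\din,\dout)$ of \citet{rjl}, with their normalizing factors absorbed into the parameters. For a nonempty set $\cA\subseteq(0,\infty)\times\{2,3,\dots\}$, put
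\[
\Dense(\cA)=\bigcup_{(B,L)\in\cA}\Dense(B,L).
\]
The larger class $\Row(\cA)$ is defined in the same way, but with arbitrary widths and with the first condition in \eqref{eq:dense} replaced by $\sum_j|(A_\ell)_{ij}|\le C$. It allows sparse layers such as $C\cdot I$.

\paragraph{Universal Approximation.}
Let $\cC(\din,\dout)$ be the continuous maps $[0,1]^{\din}\to\R^{\dout}$, with norm $\|f\|_\infty=\max_x\max_i|f_i(x)|$. Let $\Lip(\din,\dout)$ consist of those with $\|f\|_\infty\le1$ that are $1$-Lipschitz for the $\ell_\infty$ norms. A class of networks is a \emph{universal approximator} of a set of maps if its uniform closure contains that set. We use the following case of the theorem of \citet{leshno}: on every compact subset of a Euclidean space, the shallow networks $x\mapsto V\sigma(Ux+\beta)$ are uniformly dense in the continuous maps. We also use Brouwer's fixed point theorem and the finite Ramsey theorem for colorings of pairs.

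\paragraph{The Amplification Factor.}
For an integer $r\ge1$, define
\[
\Lambda_r(B,L)=\left(\frac{C}{\sqrt r}\right)^L=\left(1+\frac{t}{L+2}\right)^L,\qquad t=\frac{B}{\sqrt r}-(L+2).
\]
If $t\le0$ then $\Lambda_r\le1$, and if $t>0$ then $1+t/2\le\Lambda_r\le e^t$. Consequently,
\begin{equation}\label{eq:equiv}
\sup_{\cA}\Lambda_r=\infty\quad\Longleftrightarrow\quad\sup_{\cA}\,(B-L\sqrt r)=\infty .
\end{equation}

\section{Volume and Multiplicity in Deep Networks}\label{sec:volume}

This section gives two restrictions on how a network can map a cube. The proofs are in Appendix~\ref{app:volume}.

\paragraph{Volume.}
For a network $F:\R^r\to\R^r$, define its \emph{cost} by
\[
\kappa(F)=\prod_{\ell=1}^L\frac{\|A_\ell\|_F}{\sqrt r}.
\]
For $r\le\min(\din,\dout)$, the \emph{$r$-section} of a network is obtained by setting all but its first $r$ inputs to zero and keeping its first $r$ outputs. The first assertion below is a form of the determinant bound of \citet{jacot2}.

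\begin{lemma}\label{lem:vol}
Every network $F:\R^r\to\R^r$ satisfies $|\det J(x)|\le\kappa(F)^r$ for all $x$. If $F$ is the $r$-section of a network in $\Dense(B,L)$, then
\[
\kappa(F)\le\kappa_r:=\frac{r}{\din}\Lambda_r(B,L).
\]
\end{lemma}

When $\kappa_r<1$, the lemma gives an explicit error for a linear target.

\begin{proposition}\label{prop:exact}
Let $r\le\min(\din,\dout)$ and $\pi_r(x)=(x_1,\dots,x_r,0,\dots,0)\in\R^{\dout}$. Then
\[
\inf_{\Theta\in\Dense(B,L)}\|\pi_r-\Theta\|_\infty\ge\frac{1-\kappa_r}{2}.
\]
Equality holds if $L$ is even, $B\ge L+2$ and $\kappa_r\le1$.
\end{proposition}

\paragraph{Multiplicity.}
A network of large cost can cover a large volume. We show that a bound on the cost still limits how many times it can cover the same point with a large determinant.

\begin{theorem}[Multiplicity Bound]\label{thm:mult}
For every $k\ge1$ and $\gamma\in(0,1)$ there is an integer $N(k,\gamma)$ with the following property. Let $F:\R^k\to\R^k$ be a ReLU network with $\kappa(F)>0$ and with any depth, widths and biases. Then, for every $y\in\R^k$,
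\[
\#\bigl\{x\in\R^k:\ F(x)=y,\ \ |\det J(x)|\ge\gamma\,\kappa(F)^k\bigr\}<N(k,\gamma).
\]
\end{theorem}

Each point counted here loses an appreciable amount of volume in only boundedly many layers. We follow the difference of two such points through the network. It stays nonzero, and close to both tangent spaces, across any layer where one of the points loses almost no volume. The same holds across any layer where their activation patterns nearly agree. Ramsey's theorem shows that, among enough points, some pair meets one of these conditions in every layer.

\section{Amplification by Dense Layers}\label{sec:amp}

The factor $C/\sqrt r$ per layer in Lemma~\ref{lem:vol} can be attained for every $r$. Let $H$ be the $2^{r-1}\times r$ matrix whose rows are the vectors in $\{-1,1\}^r$ with first entry $1$. Then $H^\top H=2^{r-1}I$. Both factors in
\begin{equation}\label{eq:amp}
\left(\frac{C}{2^{r-1}}H^\top\right)\left(\frac Cr H\right)=\frac{C^2}{r}\,I
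\end{equation}
satisfy \eqref{eq:dense}. On the cone $\{u: u\ge0,\ Hu\ge0\}$, the ReLUs following these two layers act as the identity. We can thus compute a signal at a small scale, amplify it, and decode it with small weights. The decoder needs large biases, which we accumulate from bounded ones. Appendix~\ref{app:amp} gives the construction.

\begin{theorem}[Approximation Through a Bottleneck]\label{thm:amp}
Let $g:[0,1]^{\din}\to[0,1]^r$ and $\Gamma:[0,1]^r\to\R^{\dout}$ be continuous, and let $\epsilon>0$. There is $\Lambda^*<\infty$ such that, for every $B>0$ and $L\ge2$ with $\Lambda_r(B,L)\ge\Lambda^*$, some $\Theta\in\Dense(B,L)$ satisfies $\|\Theta-\Gamma\circ g\|_\infty<\epsilon$.
\end{theorem}

\section{Implications for Approximation}\label{sec:main}

We now combine the two preceding sections. The proofs are in Appendix~\ref{app:main}.

\paragraph{The Threshold.}
For $k=\min(\din,\dout)$ and an integer $m\ge1$, consider the folding map
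\[
f_m(x)=\bigl(\dist(x_1,\tfrac2m\mathbb Z),\,x_2,\dots,x_k,\,0,\dots,0\bigr),\qquad f_m\in\Lip(\din,\dout).
\]

\begin{theorem}[Universality Threshold for Strongly Dense Networks]\label{thm:main}
Let $\din,\dout\ge1$, let $k=\min(\din,\dout)$, and let $\cA\subseteq(0,\infty)\times\{2,3,\dots\}$ be nonempty. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Dense(\cA)$ is a universal approximator of $\Lip(\din,\dout)$.
\item[(b)] $\Dense(\cA)$ is a universal approximator of $\cC(\din,\dout)$.
\item[(c)] $\displaystyle\sup_{(B,L)\in\cA}\bigl(B-L\sqrt k\bigr)=\infty$.
\end{enumerate}
If the supremum is finite, there is $m$, depending only on $k$ and that supremum, such that
\[
\|f_m-\Theta\|_\infty>\frac1{8km}\qquad\text{for every }\Theta\in\Dense(\cA).
\]
\end{theorem}

Taking $\cA$ to be a single pair gives the conclusion of \citet{rjl} without a condition on the dimensions. Taking $\cA=\{((L+2)C,L):L\ge2\}$ gives the following statement.

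\begin{corollary}\label{cor:C}
Fix $C>0$. The networks of arbitrary depth and width satisfying \eqref{eq:dense} form a universal approximator of $\Lip(\din,\dout)$ if and only if $C^2>\min(\din,\dout)$.
\end{corollary}

Theorem~\ref{thm:main} also resolves the critical window. As $L$ ranges over all depths, $B=L\sqrt k+b$ is not universal for any constant $b\ge0$, whereas $B=L\sqrt k+\log L$ is universal.

\paragraph{Dense Versus Sparse Layers.}
The factor $\sqrt k$ disappears if we either allow sparse layers or weaken the norm of the error.

\begin{corollary}\label{cor:sep}
Let $\din,\dout\ge1$ and $1\le p<\infty$.
\begin{enumerate}
\item[(i)] If $\sup_\cA(B-L)=\infty$, then $\Row(\cA)$ is a universal approximator of $\cC(\din,\dout)$.
\item[(ii)] $\Dense(\cA)$ is dense in $L^p([0,1]^{\din};\R^{\dout})$ if and only if $\sup_\cA(B-L)=\infty$.
\end{enumerate}
\end{corollary}

Thus, for $1<C\le\sqrt k$ and unrestricted depth and width, networks with row sums at most $C$ are universal while their strongly dense subclass is not. This is the exact range of the separation. For $C>\sqrt k$ both classes are universal, and for $C\le1$ neither is \citep[Section~3.2]{neumayer}. In particular, the separation requires at least two inputs and two outputs.

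\section{Conclusion}

Universality of strongly dense ReLU networks is decided by the single quantity $B-L\sqrt{\min(\din,\dout)}$. When it is bounded above, the networks cannot fold a cube onto a slab arbitrarily many times. When it is unbounded, sign matrices supply enough amplification to approximate every continuous map. Our value of $N(k,\gamma)$ comes from Ramsey's theorem and is very large, so we do not obtain sharp approximation rates near the threshold. We do not know whether $N(k,\gamma)$ can be taken polynomial in $1/\gamma$ for each $k$.

\appendix

\section{Proofs of the Volume and Multiplicity Bounds}\label{app:volume}

\subsection{Volume}

We start with two elementary lemmas. Say that a network of arbitrary widths has \emph{gain $C$} if its biases are at most $C$ in absolute value and the following holds. The neurons of each layer $0,\dots,L-1$ can be given positive rational \emph{masses} summing to one, uniform on the input layer, so that every weight leaving a neuron of mass $p$ is at most $Cp$ in absolute value.

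\begin{lemma}\label{lem:mass}
A depth-$L$ network of gain $C$ computes the same function as a network in $\Dense((L+2)C,L)$.
\end{lemma}

\begin{proof}
Choose $d$ divisible by $\din$, $\dout$ and the denominators of all masses. One hidden layer at a time, replace each neuron of mass $p$ by $pd$ copies and divide its outgoing weights by $pd$. The function is unchanged, all hidden widths equal $d$, and \eqref{eq:dense} holds.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $\iota:Q\to Q'$ be a homeomorphism between closed boxes in $\R^r$. Let $F:Q\to\R^r$ be continuous with $\|F-\iota\|_\infty\le\epsilon$. Then $F(Q)$ contains every $y$ with $y+[-\epsilon,\epsilon]^r\subseteq Q'$.
\end{lemma}

\begin{proof}
The continuous map $u\mapsto y+u-F(\iota^{-1}(u))$ sends $Q'$ into itself. By Brouwer's theorem it has a fixed point $u$, and then $F(\iota^{-1}(u))=y$.
\end{proof}

A network $F:\R^r\to\R^r$ is affine on each of its activation regions. Hence, for every Borel set $E$, the image $F(E)$ is Lebesgue measurable and
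\begin{equation}\label{eq:area}
\mu(F(E))\le\int_E|\det J(x)|\,dx .
\end{equation}
For a matrix $M$ and an $r$-dimensional subspace $T$ of its domain, let $\vol(M|T)$ be the product of the $r$ singular values of the restriction of $M$ to $T$. If $M$ is injective on $T$, then $\vol(M'M|T)=\vol(M'|MT)\vol(M|T)$. Writing $P_T$ for the orthogonal projection onto $T$, the arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:amgm}
\vol(M|T)^{2/r}\le\|MP_T\|_F^2/r\le\|M\|_F^2/r .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:vol}]
If $\det J(x)\ne0$, apply multiplicativity and \eqref{eq:amgm} to the factors $A_1$ and $A_{\ell+1}D_\ell(x)$ of $J(x)$. Since $\|A_{\ell+1}D_\ell(x)\|_F\le\|A_{\ell+1}\|_F$, this proves the first assertion.

Consider the $r$-section of a strongly dense network of hidden width $d$. Its first matrix has Frobenius norm at most $C\sqrt{dr}/\din$, its last at most $C\sqrt{r/d}$, and every other at most $C$. The product of these bounds is $C^Lr/\din$.
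\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Let $\epsilon=\|\pi_r-\Theta\|_\infty$; we may assume $\epsilon<1/2$. By Lemma~\ref{lem:cover}, the image of $[0,1]^r$ under the $r$-section of $\Theta$ contains $[\epsilon,1-\epsilon]^r$. Lemma~\ref{lem:vol} and \eqref{eq:area} give $(1-2\epsilon)^r\le\kappa_r^r$, which is the lower bound.

For equality, let $G$ be the $2^r\times r$ matrix of all sign vectors. Then $G^\top G=2^rI$ and $G^\top\mathbf 1=0$. For $n\ge r$ and $u\in[0,1]^r$, we have
\[
C2^{-r}G^\top\sigma\bigl((C/n)Gu+C\mathbf 1\bigr)=(C^2/n)\,u .
\]
Apply $L/2$ such pairs of layers to $u=(x_1,\dots,x_r)$, with $n=\din$ in the first pair and $n=r$ afterwards. After $j$ pairs the signal is $(r/\din)(C^2/r)^ju$. This coefficient is monotone in $j$ and is at most one at $j=0$ and $j=L/2$, so the signal stays in $[0,1]^r$.

Add the bias $(1-\kappa_r)/2$ to the first $r$ outputs, and set the other outputs to zero. The network has gain $C\ge1$ for uniform masses, and its error is $(1-\kappa_r)/2$. Lemma~\ref{lem:mass} completes the proof.
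\end{proof}

\subsection{Multiplicity}

The first lemma finds two points with nearly the same activation pattern in one given layer. Its bound does not depend on the size of that layer.

\begin{lemma}\label{lem:ramsey}
For all $a,\xi>0$ there is an integer $n_1=n_1(a,\xi)\ge2$ with the following property. Let $A$ be a matrix with $\|A\|_F\le a$, and let $z^i=Ah^i+b$ for arbitrary vectors $b,h^1,\dots,h^{n_1}$. Let $D^i$ be the projection onto the positive coordinates of $z^i$. Then, for some $i<j$,
\[
|(D^i-D^j)(z^i-z^j)|\le\xi\,|h^i-h^j| .
\]
\end{lemma}

\begin{proof}
We may assume that the $h^i$ are distinct. Put $n=\lceil8a^2/\xi^2\rceil$ and $\delta=a/n$. At most $4n^2$ singular values of $A$ exceed $\delta/2$. The image of the unit ball under $A$ therefore lies within $\delta/2$ of the radius-$a$ ball in a subspace of dimension at most $4n^2$. That ball contains a $\delta/2$-net with at most $(1+4n)^{4n^2}$ points.

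Color each pair $i<j$ by a net point within $\delta$ of $(z^j-z^i)/|h^j-h^i|$. If $n_1$ is large enough in terms of $n$, Ramsey's theorem gives $n+1$ indices all of whose pairs have the same color $v$. Relabel them $0,\dots,n$ in increasing order. For $1\le i\le n$ and each coordinate $u$, set
\[
e^i=\frac{z^i-z^{i-1}}{|h^i-h^{i-1}|},\qquad \rho_u=\max_{1\le i\le n}|e^i_u-v_u| .
\]
Then $|v|\le a$ and $\sum_u\rho_u^2\le n\delta^2$.

We bound $\Sigma=\sum_{i=1}^n|(D^i-D^{i-1})e^i|^2$ one coordinate at a time. If $|v_u|>\rho_u$, all $e^i_u$ have the sign of $v_u$. The sequence $z^0_u,\dots,z^n_u$ is then monotone, so neuron $u$ changes state at most once and contributes at most $4v_u^2$. If $|v_u|\le\rho_u$, then $|e^i_u|\le2\rho_u$ for all $i$, and the contribution is at most $4n\rho_u^2$. Hence
\[
\Sigma\le4a^2+4n^2\delta^2=8a^2\le n\xi^2 ,
\]
and some consecutive pair has the required property.
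\end{proof}

\paragraph{Normalization.}
Fix $k$, $\gamma$ and $F$ as in Theorem~\ref{thm:mult}. Put $\alpha_\ell=\|A_\ell\|_F/\sqrt k>0$. Divide $A_\ell$ by $\alpha_\ell$ and $b_\ell$ by $\alpha_1\cdots\alpha_\ell$. This preserves all $D_\ell$ and divides $F$ and $J$ by $\kappa(F)$. For the rest of this subsection we may therefore assume
\[
\|A_\ell\|_F=a:=\sqrt k\qquad\text{for all }\ell .
\]
Call a point $p$ \emph{regular} if $|\det J(p)|\ge\gamma$. We use the constants
\[
s=\gamma a^{-k},\qquad c=\frac{s\gamma^2}{16},\qquad \eta=\frac ca\,\gamma^{8/c^2},\qquad \tau=\frac{c\eta}{2}.
\]
They depend only on $k$ and $\gamma$, and satisfy $\tau\le\eta\le c/a\le c\le\min(s,\gamma^2/16)$.

\paragraph{Tangent Spaces and Losses.}
For a regular point $p$ and $1\le\ell<L$, define
\[
T_1(p)=A_1\R^k,\qquad S_\ell(p)=D_\ell(p)T_\ell(p),\qquad T_{\ell+1}(p)=A_{\ell+1}S_\ell(p).
\]
These spaces have dimension $k$, because $J(p)$ is invertible. Put $v_0=\vol(A_1|\R^k)$ and
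\begin{equation}\label{eq:v}
v_\ell(p)=\vol\bigl(A_{\ell+1}|S_\ell(p)\bigr)\,\vol\bigl(D_\ell(p)|T_\ell(p)\bigr),\qquad \lambda_\ell(p)=2\log\frac1{v_\ell(p)}.
\end{equation}
We call $\lambda_\ell(p)$ the \emph{loss} of $p$ at layer $\ell$. By \eqref{eq:amgm}, and because $D_\ell(p)$ is an orthogonal projection, $v_0$ and both factors of $v_\ell(p)$ are at most one. Moreover, $v_0v_1(p)\cdots v_{L-1}(p)=|\det J(p)|\ge\gamma$. Thus $v_0\ge\gamma$, every $v_\ell(p)\ge\gamma$, and
\begin{equation}\label{eq:loss}
\lambda_\ell(p)\ge0,\qquad\sum_{\ell=1}^{L-1}\lambda_\ell(p)\le2\log(1/\gamma).
\end{equation}

\begin{lemma}\label{lem:layer}
Let $p$ be regular and $1\le\ell<L$. Write $A=A_{\ell+1}$, $D=D_\ell(p)$, $T=T_\ell(p)$, $S=S_\ell(p)$ and $\lambda=\lambda_\ell(p)$. Then:
\begin{enumerate}
\item[(i)] $|Dt|\ge\gamma|t|$ and $|t-Dt|\le\sqrt\lambda\,|t|$ for all $t\in T$.
\item[(ii)] $|Au|\ge s|u|$ for all $u\in S$. Also, $|A_1u|\ge s|u|$ for all $u\in\R^k$.
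\item[(iii)] $\dist(Aw,T_{\ell+1}(p))\le|A(I-P_S)w|\le\sqrt\lambda\,\dist(w,S)$ for all $w\in\R^{d_\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v=v_\ell(p)=e^{-\lambda/2}$. Both factors in \eqref{eq:v} are at least $v\ge\gamma$.

The singular values of $D$ on $T$ are at most one, so each is at least $v$. Hence $|Dt|\ge v|t|$ and $|t-Dt|^2\le(1-v^2)|t|^2\le\lambda|t|^2$. This proves (i).

The singular values of $A$ on $S$ are at most $a$ and have product at least $\gamma$. Each is therefore at least $\gamma a^{1-k}\ge s$. The same argument applies to $A_1$, proving (ii).

By \eqref{eq:amgm}, $\|AP_S\|_F^2\ge kv^{2/k}\ge k-\lambda$. Since $\|A\|_F^2=k$, we obtain $\|A(I-P_S)\|_F^2\le\lambda$. This gives (iii), because $AP_Sw\in T_{\ell+1}(p)$.
\end{proof}

\paragraph{Following Two Points.}
For two inputs $x,y$, write
\[
\Delta_0=x-y,\qquad \Delta_\ell=z_\ell(x)-z_\ell(y)\quad(\ell\ge1),\qquad w_\ell=h_\ell(x)-h_\ell(y)\quad(\ell\ge0).
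\]
Then $\Delta_{\ell+1}=A_{\ell+1}w_\ell$. Each coordinate of $w_\ell$ lies between zero and the corresponding coordinate of $\Delta_\ell$. In particular, $|w_\ell|\le|\Delta_\ell|$.

\begin{lemma}\label{lem:separate}
Let $x\ne y$ be regular. Suppose that, for each $\ell=1,\dots,L-1$, at least one of the following holds:
\begin{enumerate}
\item[(I)] $\min\{\lambda_\ell(x),\lambda_\ell(y)\}\le\tau^2$;
\item[(II)] $|(D_\ell(x)-D_\ell(y))\Delta_\ell|\le c\eta\,|w_{\ell-1}|$.
\end{enumerate}
Then $F(x)\ne F(y)$.
\end{lemma}

\begin{proof}
For $1\le\ell\le L$, put
\[
\theta_\ell=\eta\exp\Bigl(\frac{2}{c^2}\sum_{j=1}^{\ell-1}\bigl(\lambda_j(x)+\lambda_j(y)\bigr)\Bigr).
\]
By \eqref{eq:loss}, $\eta\le\theta_\ell\le c/a$. We prove by induction on $\ell$ that
\begin{equation}\label{eq:ind}
|\Delta_\ell|\ge c|\Delta_{\ell-1}|>0,\qquad \dist(\Delta_\ell,T_\ell(p))\le\theta_\ell|\Delta_\ell|\quad\text{for }p\in\{x,y\}.
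\end{equation}
The case $\ell=L$ proves the lemma.

\emph{Induction base.} The vector $\Delta_1=A_1\Delta_0$ lies in $T_1(x)=T_1(y)$. Lemma~\ref{lem:layer}(ii) gives $|\Delta_1|\ge s|\Delta_0|\ge c|\Delta_0|$.

\emph{Induction step.} Assume \eqref{eq:ind} for some $\ell<L$. Write
\[
\Delta=\frac{\Delta_\ell}{|\Delta_\ell|},\qquad w=\frac{w_\ell}{|\Delta_\ell|},\qquad A=A_{\ell+1},\qquad \theta=\theta_\ell,\qquad D_p=D_\ell(p),\qquad S_p=S_\ell(p).
\]
Let $t_p$ be the orthogonal projection of $\Delta$ onto $T_\ell(p)$. Then $|w|\le1$, $|\Delta-t_p|\le\theta$ and $1-\theta\le|t_p|\le1$. We must show that
\begin{equation}\label{eq:goal}
|Aw|\ge c,\qquad \dist(Aw,T_{\ell+1}(p))\le\theta_{\ell+1}|Aw|\quad\text{for }p\in\{x,y\}.
\end{equation}

\emph{Case (I).} By symmetry, assume $\lambda_\ell(y)\le\tau^2$. Since $S_y$ lies in the range of $D_y$, Lemma~\ref{lem:layer}(i) gives
\[
|\Delta-D_y\Delta|\le\dist(\Delta,S_y)\le|\Delta-D_yt_y|\le\theta+\tau\le2c .
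\]
It also gives $|D_x\Delta|\ge\gamma(1-\theta)-\theta\ge\gamma-2c$. Hence $|D_xD_y\Delta|\ge\gamma-4c\ge\gamma/2$.

The coordinatewise products of $w$ and $\Delta$ are nonnegative, and the two vectors agree on neurons active at both points. Thus $\langle w,\Delta\rangle\ge|D_xD_y\Delta|^2\ge\gamma^2/4$, and
\[
|P_{S_y}w|\ge\langle w,P_{S_y}\Delta\rangle\ge\gamma^2/4-2c\ge\gamma^2/8 .
\]
Parts (ii) and (iii) of Lemma~\ref{lem:layer}, applied at $y$, now give
\[
|Aw|\ge s\gamma^2/8-\tau=2c-\tau\ge c,\qquad \dist(Aw,T_{\ell+1}(y))\le\tau\le\eta|Aw| .
\]

It remains to treat $T_{\ell+1}(x)$. Let $\Pi_p$ be the orthogonal projection onto $T_{\ell+1}(p)$. By Lemma~\ref{lem:layer}(ii) at $x$, every unit vector of $T_{\ell+1}(x)$ equals $Au$ for some $u$ with $|u|\le1/s$. By part (iii) at $y$, it lies within $\tau/s$ of $T_{\ell+1}(y)$. The two spaces have the same dimension, so
\[
\|(I-\Pi_x)\Pi_y\|_{\mathrm{op}}=\|(I-\Pi_y)\Pi_x\|_{\mathrm{op}}\le\tau/s ;
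\]
both norms equal the sine of the largest principal angle. Splitting $Aw$ by $\Pi_y$, we obtain
\[
|(I-\Pi_x)Aw|\le\frac\tau s|Aw|+\tau\le\frac{2\tau}{c}|Aw|=\eta|Aw| .
\]
Since $\eta\le\theta_{\ell+1}$, this proves \eqref{eq:goal}.

\emph{Case (II).} By \eqref{eq:ind}, $|w_{\ell-1}|\le|\Delta_{\ell-1}|\le|\Delta_\ell|/c$. Condition (II) therefore gives $|(D_x-D_y)\Delta|\le\eta$.

Fix $p\in\{x,y\}$. On coordinates where $D_x$ and $D_y$ agree, $w$ equals $D_p\Delta$. On every other coordinate, both lie between zero and the coordinate of $\Delta$. Hence $|w-D_p\Delta|\le\eta$, and so $|w-D_pt_p|\le\eta+\theta\le2\theta$. As $D_pt_p\in S_p$, Lemma~\ref{lem:layer}(i) and (ii) give
\[
|Aw|\ge s\gamma(1-\theta)-2a\theta\ge s\gamma/2-2c\ge c .
\]
Part (iii) then gives
\[
\dist(Aw,T_{\ell+1}(p))\le2\theta\sqrt{\lambda_\ell(p)}\le\frac{2\sqrt{\lambda_\ell(p)}}{c}\,\theta\,|Aw|\le\theta_{\ell+1}|Aw| .
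\]
The last step uses $t\le e^{t^2/2}$ with $t=2\sqrt{\lambda_\ell(p)}/c$. This proves \eqref{eq:goal} and completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
For each regular point $p$, list in increasing order the layers $\ell$ with $\lambda_\ell(p)>\tau^2$. By \eqref{eq:loss}, the list has at most $q=\lceil2\tau^{-2}\log(1/\gamma)\rceil$ entries. Let $n_1=n_1(a,c\eta)$ be as in Lemma~\ref{lem:ramsey}. Choose $N$ so that every coloring of the pairs of an $N$-element set with $q^2$ colors has a monochromatic subset of size $n_1$. This $N$ depends only on $k$ and $\gamma$.

Suppose that distinct regular points $x^1,\dots,x^N$ have the same image. By Lemma~\ref{lem:separate}, each pair $i<j$ has a layer $\ell(i,j)$ at which both (I) and (II) fail. Since (I) fails, this layer occurs in the lists of both $x^i$ and $x^j$. Color the pair by the ordered pair of its positions in these two lists.

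Pass to a monochromatic subset, relabeled $1,\dots,n_1$ in increasing order. On this subset, the first component of the color shows that $\ell(i,j)$ depends only on $i$. The second shows that it depends only on $j$. Thus
\[
\ell(i,j)=\ell(i,n_1)=\ell(1,n_1)=:\ell\qquad\text{for all }i<j .
\]
So (II) fails for every pair at the same layer $\ell$. This contradicts Lemma~\ref{lem:ramsey}, applied to $A_\ell$, $b_\ell$ and $h^i=h_{\ell-1}(x^i)$.
\end{proof}

\section{Proof of Approximation Through a Bottleneck}\label{app:amp}

\begin{proof}[Proof of Theorem~\ref{thm:amp}]
By Lemma~\ref{lem:mass}, it suffices to construct a depth-$L$ network of gain $C$. Masses are uniform unless specified otherwise. We will take $\Lambda^*\ge1$, so that $C\ge\sqrt r\ge1$.

Put $v=(3r,1,\dots,1)\in\R^r$. Choose a shallow network $\Psi(y)=V\sigma(Uy+\beta)$ within $\epsilon/2$ of $y\mapsto\Gamma(y-v)$ on $v+[0,1]^r$. Since $\Psi$ is Lipschitz on $\R^r$, we can then choose a shallow network $u(x)=V'\sigma(U'x+\beta')$ so close to $g+v$ that
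\[
\|u-g-v\|_\infty\le1,\qquad \|\Psi\circ u-\Gamma\circ g\|_\infty<\epsilon .
\]
On the input cube, $u_1\ge3r-1$ and $0\le u_i\le3$ for $i\ge2$. Hence $u\ge0$ and $Hu\ge0$. For large depths we realize $\Psi\circ u$ exactly.

\emph{Encoder.} For $t>0$, use two hidden layers with values
\[
h_1=\sigma(tU'x+t\beta'),\qquad h_2=\sigma(tV'h_1)=t^2u(x).
\]
Fix $t$ small enough that these layers have gain one.

\emph{Decoder.} Fix an integer $n\ge1$ so large that the matrices $n^{-1/2}[\,U\ \ \beta\,]$ and $n^{-1/2}V$ have gain one for uniform masses. Define
\[
\nu_1=1,\qquad \nu_{i+1}=\Bigl(1-\frac1{2n}\Bigr)\nu_i+1 .
\]
This sequence tends to $2n$. Fix $q$ with $\nu:=\nu_q\ge n$, and put $K=\nu(2nr)^q$.

Start from a layer of $r$ neurons holding $Ku$. Append $q$ layers of $r+1$ neurons, the $i$th of which holds
\[
\bigl((2nr)^{-i}Ku,\ \nu_i\bigr).
\]
The first $r$ neurons use diagonal weights $1/(2nr)$. The last neuron uses bias one and, for $i\ge2$, weight $1-1/(2n)$ from its predecessor. In each layer $i<q$, give the first $r$ neurons mass $1/(2nr)$ each, and give the last neuron mass $1-1/(2n)$. All these steps then have gain one.

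Layer $q$ holds $\nu(u,1)$ and has uniform masses. Append a hidden layer with matrix $\nu^{-1/2}[\,U\ \ \beta\,]$ and an output layer with matrix $\nu^{-1/2}V$, both without bias. The output is $\Psi(u)$. The decoder thus has $q+2$ layers and gain one, and it maps $Ku$ to $\Psi(u)$. None of $t,q,K$ depends on $B$ or $L$.

\emph{Large depths.} Put $L_0=q+5$ and suppose $L\ge2L_0$. There are $L-q-4$ layers left between the encoder and the decoder. Write $L-q-4=2j+e$ with $e\in\{0,1\}$, so that $2j\ge L/2$. If $\Lambda^*\ge(rK/t^2)^2$, then
\[
(C^2/r)^j\ge\Lambda_r(B,L)^{1/2}\ge rK/t^2 .
\]
Hence some $C'\in(0,C]$ satisfies $r^{-e}\bigl((C')^2/r\bigr)^j=K/t^2$.

Insert $j$ copies of the pair of layers in \eqref{eq:amp}, with $C'$ in place of $C$. If $e=1$, also insert the layer $I/r$. These layers have zero biases and gain $C$. Their preactivations are nonnegative because $u\ge0$ and $Hu\ge0$. They therefore map $t^2u$ to $Ku$. The complete network has depth $L$ and gain $C$, and it computes $\Psi\circ u$.

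\emph{Small depths.} Fix a shallow network with error less than $\epsilon$ for $\Gamma\circ g$. Inserting identity layers after its hidden layer realizes the same function at each depth $2\le L<2L_0$. These finitely many networks have a common gain $C_0\ge1$. If $\Lambda^*\ge C_0^{2L_0}$, then $C\ge\Lambda_r(B,L)^{1/L}\ge C_0$ at each of these depths.

The choice $\Lambda^*=\max\{(rK/t^2)^2,\ C_0^{2L_0}\}$ covers both cases.
\end{proof}

\section{Proofs of the Implications for Approximation}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (b) implies (a).

Assume (c), and let $f$ be continuous. Then $f=\Gamma\circ g$ for continuous maps passing through $[0,1]^k$. Indeed, if $k=\din$, take $g$ to be the identity and $\Gamma=f$. If $k=\dout$, choose $M>\|f\|_\infty$ and take $g=(f+M\mathbf 1)/(2M)$ and $\Gamma(y)=2My-M\mathbf 1$. By \eqref{eq:equiv}, $\Lambda_k$ is unbounded on $\cA$. Theorem~\ref{thm:amp} with $r=k$ gives (b).

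It remains to prove the final assertion, which also shows that (a) implies (c). Suppose that $b=\sup_\cA(B-L\sqrt k)$ is finite. The estimates preceding \eqref{eq:equiv} give $\Lambda_k\le\bar\Lambda:=\exp(\max\{b,0\}/\sqrt k)$ on $\cA$. Set
\[
\gamma=\frac1{4\bar\Lambda^k},\qquad N=N(k,\gamma),\qquad m=2N,\qquad \epsilon=\frac1{8km}.
\]
Suppose that some $\Theta\in\Dense(\cA)$ satisfies $\|\Theta-f_m\|_\infty\le\epsilon$. Let $F$ be its $k$-section, and let $J$ be the Jacobian matrix of $F$ as defined in the preliminaries. Lemma~\ref{lem:vol} gives $\kappa(F)\le\bar\Lambda$.

Divide $[0,1]^k$ into the slabs $Q_j=[(j-1)/m,j/m]\times[0,1]^{k-1}$, for $1\le j\le m$. The first $k$ coordinates of $f_m$ map each $Q_j$ isometrically onto $Q_1$. By Lemma~\ref{lem:cover}, every $F(Q_j)$ contains the box
\[
R=[\epsilon,1/m-\epsilon]\times[\epsilon,1-\epsilon]^{k-1},\qquad \frac1m\ge\mu(R)\ge\frac1m\Bigl(1-\frac1{4k}\Bigr)^k\ge\frac3{4m}.
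\]
Let $E_j$ be the set of interior points of $Q_j$ at which $|\det J|\ge1/4$. By \eqref{eq:area}, $\mu(F(Q_j\setminus E_j))\le1/(4m)$. Hence $\mu(R\cap F(E_j))\ge1/(2m)$, and
\[
\int_R\#\{j:y\in F(E_j)\}\,dy\ge\frac12\ge\frac m2\,\mu(R).
\]
Some $y\in R$ therefore lies in $F(E_j)$ for at least $m/2=N$ indices $j$. The sets $E_j$ are disjoint, so $y$ has $N$ distinct preimages at which
\[
|\det J|\ge\tfrac14=\gamma\bar\Lambda^k\ge\gamma\,\kappa(F)^k .
\]
These nonzero determinants also imply $\kappa(F)>0$. This contradicts Theorem~\ref{thm:mult}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:C}]
By Lemma~\ref{lem:mass}, unequal hidden widths give no additional functions. With $B=(L+2)C$, the quantity $B-L\sqrt k=L(C-\sqrt k)+2C$ is unbounded above exactly when $C>\sqrt k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
By \eqref{eq:equiv}, $\sup_\cA(B-L)=\infty$ is equivalent to $\sup_\cA C^L=\infty$.

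(i) Factor a continuous target through $[0,1]^k$ as above, and follow Appendix~\ref{app:amp}. Layers of gain $C$ have row sums at most $C$. For $L\ge2L_0$, use the diagonal matrix $C'I$ in all $L-q-4$ middle layers. Once $C^L$ is large, we have $C\ge1$ and $C^{L-q-4}\ge(C^L)^{1/2}\ge K/t^2$. Some $C'\in(0,C]$ then maps $t^2u$ to $Ku$. For $L<2L_0$, the bound $C^L\ge C_0^{2L_0}$ gives $C\ge C_0$, as before.

(ii) Suppose $\sup_\cA C^L=\infty$. We encode cells by a scalar, a device familiar from minimum-width constructions \citep{park}. It suffices to approximate a map that takes constant values $y_1,\dots,y_M$ on the cells of a finite grid. Choose a continuous curve $\Gamma:[0,1]\to\R^{\dout}$ with $\Gamma(i/M)=y_i$. By Tietze's theorem, there is a continuous $g:[0,1]^{\din}\to[0,1]$ that equals $i/M$ on a chosen closed subcube in the interior of cell $i$, for every $i$. Since $\Gamma$ is bounded, $\Gamma\circ g$ tends to the target in $L^p$ as the subcubes fill the cells. Now apply Theorem~\ref{thm:amp} with $r=1$.

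Conversely, suppose $\sup_\cA C^L<\infty$. A network in $\Dense(B,L)$ is $C^L$-Lipschitz for the $\ell_\infty$ norms, so the networks in $\Dense(\cA)$ have a common Lipschitz constant. Their convergence in $L^p$ to a Lipschitz map on the cube is therefore uniform. Density in $L^p$ would thus imply (a) of Theorem~\ref{thm:main}. This is impossible, because $B-L\sqrt k\le B-L$ is bounded above on $\cA$.
\end{proof}

\end{document}
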